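# Denoising by Sparse Approximation: Sharp Error Bounds Based on the Minimax Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

A signal that is $K$-sparse with respect to a frame can be estimated in white Gaussian noise by taking the best $K$-term approximation of the observation. This paper determines how much worse this can be than the best denoiser for the same frame. Suppose the minimax mean-squared error per component is $\rho\sigma^2$, where $\sigma^2$ is the noise variance. Then, for every frame, sparse signal and noise level, sparse approximation has mean-squared error at most $16\rho\sigma^2/(1+\rho)^2$. Furthermore, the best $K$-term approximation of pure noise misses at least the fraction $(1-\rho)^2/(1+\rho)^2$ of its expected energy. Neither bound involves the size or the coherence of the frame.

Both bounds are asymptotically attained, for every $\rho\in(0,1]$ and every sparsity $K=o(N)$ in dimension $N$. In particular, for each $K$, sparse approximation is minimax to within a factor of 16, and no smaller factor holds for all frames.

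**Keywords:** best subset selection, denoising, frames, maximum likelihood, minimax risk, optimal transport, sparse approximation, superposition codes

## 1 Introduction

### 1.1 Sparse Approximation versus the Best Denoiser

Let $\Phi=\{\varphi_i\}_{i=1}^M$ be a frame for $\mathbb R^N$, and let $X$ be the set of linear combinations of at most $K$ of its elements, $1\le K\le N$. A signal $x\in X$ is observed as $y=x+d$, with $d\sim\mathcal N(0,\sigma^2I_N)$. The maximum likelihood (ML) estimate and its mean-squared error (MSE) are
$$\hat x=\operatorname*{argmin}_{u\in X}\|y-u\|,\qquad e(x)=\frac1N\mathbf E\|x-\hat x\|^2. \tag{1}$$

Fletcher, Rangan, Goyal and Ramchandran [6] studied (1) from the premise that a frame denoises well when it represents noise poorly. They bounded the noise energy that a frame can capture in terms of the number $J=\binom MK$ of subspaces. They then bounded $e(x)$ under an unbiasedness hypothesis which, as they point out, generally fails. They also treat the ML error as a benchmark that other estimators cannot beat.

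We ask how good this benchmark is. *If some estimator removes most of the noise from every signal in $X$, must the frame represent noise poorly, and how much noise must sparse approximation remove?* We give sharp answers to both questions, with no hypothesis on the frame or on the bias.

### 1.2 Connections to Regression and to Other Models

In regression, (1) is best subset selection with design matrix $\Phi$, and $e(x)$ is its prediction risk. Our question is how far best subset selection can be from minimax on an individual design.

The upper bounds use only that $X\ne\{0\}$ is a closed *cone*, meaning that $tX=X$ for all $t>0$. Convexity is not needed. They therefore also apply to low-rank matrices and to any closed union of subspaces. The examples showing sharpness are finite frames.

### 1.3 Related Work

The standard bound on $e(x)$ has order $\sigma^2K\log(eM/K)/N$. It matches the minimax risk up to constants under conditions on the design [15], but it can be far too large for a coherent frame.

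For general constraint sets, least squares is not within any constant factor of minimax. Chatterjee [4] gave convex counterexamples, and Prasadan and Neykov [14] characterize optimality on convex sets up to constants. For cones, the local-entropy theory of estimation [2] suggests a comparison with some universal constant, but does not identify it.

The closest results compare Gaussian widths and correlations with estimation errors integrated over the noise level. These include work of Pathak and Zhivotovskiy [13], Zadik [18], and Khribch and Chérief-Abdellatif [10]. Inserting Theorem 1 of [10] into our argument gives the factor 32. Optimal dimension-free constants in such comparisons are the subject of [8].

Our Lemma 5 is a dimension-dependent inequality of this kind. It uses the dimensional form of Talagrand's transport inequality [1, 3, 16] and, as in [10], follows a maximal correlation as the noise level changes. We claim no priority for its dimension-free form, which is enough for the upper bound 16. The contributions here are the exact dependence on $\rho$ and the frames that attain it. Sharpness of a comparison for a single prior would not supply such frames, since the minimax risk must be controlled for all signals at all amplitudes.

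The construction starts from superposition codes with geometrically decaying powers, used for channel coding by Joseph and Barron [9] and for quantization by Venkataramanan, Sarkar and Tatikonda [17]. Here one code plays both roles, and its powers decay faster than its quantization error.

### 1.4 Preview of Results

Let $\hat d$ be the best approximation of $d$ in $X$, and define
$$e_{\max}=\sup_{x\in X}e(x),\qquad D_{\min}=\frac1N\mathbf E\|d-\hat d\|^2,\qquad \rho=\frac1{N\sigma^2}\inf_\delta\sup_{x\in X}\mathbf E\|\delta(y)-x\|^2.$$
The infimum is over all measurable $\delta:\mathbb R^N\to\mathbb R^N$. Section 3 shows that
$$\frac{D_{\min}}{\sigma^2}\ge\left(\frac{1-\rho}{1+\rho}\right)^2,\qquad \frac{e_{\max}}{\sigma^2}\le\frac{16\rho}{(1+\rho)^2}. \tag{2}$$
Section 4 shows that both curves are asymptotically attained. Some values follow.

| Minimax MSE, $\rho$ | Upper bound on $e_{\max}/\sigma^2$ | Lower bound on $D_{\min}/\sigma^2$ |
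|---|---|---|
| 0.01 | 0.157 | 0.961 |
| $7-4\sqrt3\approx0.072$ | 1 | 0.75 |
| 0.25 | 2.56 | 0.36 |
| 1 | 4 | 0 |

The second row is a threshold. If the best denoiser gains at least $-10\log_{10}(7-4\sqrt3)\approx11.44$ dB, sparse approximation cannot increase the noise power. For any smaller gain, there are frames on which it does.

## 2 Preliminary Computations

Logarithms are natural, and $z$ and $g$ denote standard Gaussian vectors. For a cone $X$, put
$$R(X)=\inf_\delta\sup_{x\in X}\mathbf E\|\delta(x+z)-x\|^2.$$
Replacing $\delta(y)$ by $t\delta(y/t)$ shows that the minimax risk at noise variance $t^2$ is $t^2R(X)$. Thus $\rho=R(X)/N\in(0,1]$ describes every noise level. Likewise, $e_{\max}/\sigma^2$ and $D_{\min}/\sigma^2$ do not depend on $\sigma$. Ties in (1) have probability zero.

A Bayes risk is at most the minimax risk. Hence, if $u$ is a random element of $X$ independent of $z$,
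$$\mathbf E\big\|u-\mathbf E[u\mid u+tz]\big\|^2\le N\rho t^2\qquad\text{for all }t>0. \tag{3}$$
Since rescaling $\hat x$ cannot bring it closer to $y$, we also have
$$\langle y-\hat x,\hat x\rangle=0,\qquad\|\hat x\|\le\|y\|. \tag{4}$$

We need one estimate for unions. It combines two known devices, noise splitting [12] and exponential weighting [5, 11].

**Lemma 1** *For any cones $X_1,\dots,X_J\subset\mathbb R^N$,*
$$\sqrt{R(X_1\cup\dots\cup X_J)}\le\max_j\sqrt{R(X_j)}+2\sqrt{\log J}.$$

*Proof:* See Appendix C.

Finally, define
$$\kappa(\rho)=\frac{2\sqrt\rho}{1+\rho}.$$
This function increases strictly from 0 to 1 on $[0,1]$. The right sides of (2) are $1-\kappa(\rho)^2$ and $4\kappa(\rho)^2$.

## 3 Information-Theoretic Analysis

### 3.1 Sparse Approximation of White Noise

Both bounds come from a limit on how strongly a sparse vector can be correlated with noise.

**Lemma 2** *Let $u$ be a square-integrable random element of $X$, depending in any way on $g\sim\mathcal N(0,I_N)$. If $v=\frac1N\mathbf E\|u-\mathbf Eu\|^2$, then*
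$$\frac1N\mathbf E\langle u,g\rangle\le\kappa(\rho)\sqrt v.$$

**Theorem 1** *For every frame and every $K$,*
$$D_{\min}\ge\sigma^2\left(\frac{1-\rho}{1+\rho}\right)^2.$$

*Proof:* See Appendix A for both statements.

Thus poor representation of noise is necessary for good denoising by any method.

### 3.2 Comparison to Subspace Counting

The lower bound on $D_{\min}$ in [6] is proportional to $J^{-2/(N-K)}$. It tends to zero as vectors are added to the frame, wherever they are placed. Theorem 1 weakens only if the new vectors make estimation harder.

For example, take $K=1$, and let the frame consist of the standard basis and any number of vectors in a fixed plane. Lemma 1 gives $\rho=O((\log N)/N)$. Theorem 1 then gives $D_{\min}/\sigma^2\ge1-O((\log N)/N)$, uniformly in $M$.

### 3.3 Bound on MSE

The next result also covers signals that are only approximately sparse.

**Theorem 2** *Write $\kappa=\kappa(\rho)$. For every frame, every $K$ and every $x\in X$,*
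$$e(x)\le4\kappa^2\sigma^2=\frac{16\rho}{(1+\rho)^2}\,\sigma^2. \tag{5}$$
*More generally, if $x\in\mathbb R^N$ has approximation error $f=\frac1N\min_{u\in X}\|x-u\|^2$, then*
$$\sqrt{e(x)}\le\kappa\sigma+\sqrt{\kappa^2\sigma^2+f}. \tag{6}$$
*If $x\in X$ and $\mathbf E\hat x=x$, then $e(x)\le\kappa^2\sigma^2$.*

*Proof:* See Appendix B.

The unbiasedness hypothesis of [6] therefore improves the bound by a factor of four. Also, Lemma 1 gives $N\rho\le(\sqrt K+2\sqrt{\log J})^2$, so (5) recovers the usual rate $K\log(eM/K)/N$.

## 4 Extremal Frame Analysis

### 4.1 Layered Random Codes

To attain (2), we need a set that fits noise well although its members are easy to denoise. For a set $S$, write $\mathbb RS=\{au:a\in\mathbb R,\ u\in S\}$.

**Lemma 3** *Let $0<\theta<1$ and $0<\tau<\kappa(\theta)$. There are finite nonempty sets $S_n\subset\mathbb R^n$ such that, as $n\to\infty$:*

*(a) $\max_{u\in S_n}\big|\|u\|-1\big|\to0$;*

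*(b) $\Pr\big(\max_{u\in S_n}\langle u,g\rangle\ge\tau\sqrt n\big)\to1$;*

*(c) $R(\mathbb RS_n)\le\theta n+o(n)$.*

*Proof:* See Appendix C.

Each element of $S_n$ is a sum of codewords from several layers of decreasing power. The estimator in (c) is orthogonal matching pursuit, stopped early and followed by shrinkage of the residual. Whatever the signal amplitude, it identifies the strong layers and incurs error only from the weak ones. When pure noise is being fitted, however, every layer adds to the correlation in (b).

### 4.2 From One Term to K Terms

Allowing $K$ terms from the same dictionary could greatly increase the minimax risk, because differences of atoms expose their weak layers. We avoid this by splitting each atom into $K$ pieces. Each piece carries a large, low-dimensional tag, and the tags cancel only when all $K$ pieces are used together.

**Lemma 4** *Let $K\ge2$, and let $\Psi$ be a finite frame for $\mathbb R^{n+1}$ with at least $2K$ elements. There is a frame for $\mathbb R^{2K}\times\mathbb R^{n+1}$ whose $K$-sparse set $X$ satisfies*
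$$\{0\}\times\mathbb R\Psi\ \subset\ X\ \subset\ (\mathbb R^{2K}\times\mathbb R\Psi)\cup X',$$
*where $X'$ is a cone with $R(X')\le3K+1$, and $\|x''\|\le\|x'\|$ for every $(x',x'')\in X'$.*

*Proof:* See Appendix C.

### 4.3 Tightness of the Bounds

**Theorem 3** *Fix $\rho_0\in(0,1]$ and positive integers $K_N=o(N)$. There are finite frames $\Phi_N$ for $\mathbb R^N$ such that, with sparsity $K_N$,*
$$\rho\to\rho_0,\qquad\frac{D_{\min}}{\sigma^2}\to\left(\frac{1-\rho_0}{1+\rho_0}\right)^2,\qquad\frac{e_{\max}}{\sigma^2}\to\frac{16\rho_0}{(1+\rho_0)^2}.$$

*Proof:* See Appendix C.

Letting $\rho_0\to0$ and using Theorem 2 gives, for each fixed $K$,
$$\sup_{N,\Phi}\ \frac{\text{worst-case MSE of sparse approximation}}{\text{minimax MSE}}=16.$$

The construction also shows that poor representation of noise is not sufficient for good denoising. A variant with $K=1$, described at the end of Appendix C, has $D_{\min}\to\sigma^2$ and $e_{\max}\to4\sigma^2$.

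The frames in Theorem 3 are exponentially large and highly coherent. We do not determine the best bounds under restrictions on size or coherence, or for a prescribed positive ratio $K/N$.

## A Proof of Theorem 1

We use two published results.

*Talagrand's inequality* [16]. If $\gamma$ is the standard Gaussian law on $\mathbb R^N$, every probability law $\nu$ satisfies $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$. Here $W_2^2$ is the least expected squared distance over all couplings.

*The I-MMSE identity* [7]. If $u$ is square-integrable and independent of $z$, the mutual information $I(t)=I(u;u+tz)$ satisfies
$$I'(t)=-t^{-3}\,\mathbf E\big\|u-\mathbf E[u\mid u+tz]\big\|^2,\qquad t>0. \tag{7}$$

**Lemma 5** *Let $u$ take finitely many values in $\mathbb R^N$, and define $I(t)$ as above. For every coupling of $u$ with a standard Gaussian vector $g$,*
$$\mathbf E\langle u,g\rangle\le N\int_0^\infty\left(1-e^{-I(t)/N}\right)dt.$$

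*Proof:* We may assume $\mathbf Eu=0$. For a square-integrable vector $w$, let $\Gamma(w)$ be the maximum of $\mathbf E\langle w,g\rangle$ over couplings with a standard Gaussian vector. The maximum is attained, since this is a quadratic transport problem.

Suppose $w$ has finite differential entropy $h(w)$. Apply Talagrand's inequality to $\lambda w$, $\lambda>0$, and cancel the second moments. This gives
$$\lambda\Gamma(w)\ge N+N\log\lambda+h(w)-h(g).$$
Taking $N\log\lambda=h(g)-h(w)$ yields the known dimensional form
$$\Gamma(w)\ge Ne^{(h(w)-h(g))/N}. \tag{8}$$

Now set
$$F(t)=\Gamma(u+tz)=\sup\big\{\mathbf E\langle u,g\rangle+t\,\mathbf E\langle z,g\rangle\big\}.$$
The supremum is over all couplings of the independent pair $(u,z)$ with a standard Gaussian vector $g$. Thus $F$ is convex and Lipschitz on $[0,\infty)$.

Fix $t>0$. Take an optimal coupling of $u+tz$ with $g$, and make $g$ conditionally independent of $(u,z)$ given $u+tz$. Then $\mathbf E\langle z,g\rangle$ is a subgradient of $F$ at $t$. By data processing, $I(u;g)\le I(t)$.

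Let $u_j$ be the values of $u$, with probabilities $p_j>0$. Given $u=u_j$, the vector $z$ is standard Gaussian. The conditional density of $g$ is at most $1/p_j$ times the Gaussian density, so its entropy is finite.

The conditional coupling of $z$ and $g$ must be optimal for these two conditional laws. Otherwise, replacing it would increase $\mathbf E\langle z,g\rangle$ while preserving the laws of $(u,z)$ and $(u,g)$. By (8) and Jensen's inequality,
$$\mathbf E\langle z,g\rangle\ge N\sum_jp_j\,e^{(h(g\mid u=u_j)-h(g))/N}\ge Ne^{-I(u;g)/N}\ge Ne^{-I(t)/N}.$$
Hence $F'(t)\ge Ne^{-I(t)/N}$ for almost every $t$. Integrating, and bounding $F(T)$ by Cauchy–Schwarz,
$$F(0)\le\sqrt{N(\mathbf E\|u\|^2+NT^2)}-NT+N\int_0^T\left(1-e^{-I(t)/N}\right)dt.$$
Letting $T\to\infty$ proves the lemma. ∎

*Proof of Lemma 2:* The vector $u$ is a mean-square limit of finitely valued random elements of $X$, so we may assume it is finitely valued. The case $v=0$ is trivial. Since $X$ is a cone, we may otherwise rescale to $v=1$.

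The capacity bound for the Gaussian channel gives $I(t)\le\frac N2\log(1+t^{-2})$. Equations (3) and (7) give $-I'(t)\le N\rho/t$. Put $t_0=\sqrt{(1-\rho)/\rho}$. Use the first bound for $t\ge t_0$, and integrate the second below $t_0$:
$$e^{-I(t)/N}\ge\begin{cases}t/\sqrt{1+t^2},&t\ge t_0,\\[2pt]\sqrt{1-\rho}\,(t/t_0)^\rho,&0<t<t_0.\end{cases}$$
The second range is empty when $\rho=1$. Lemma 5 now gives
$$\begin{aligned}\frac1N\mathbf E\langle u,g\rangle&\le\left(t_0-\frac{t_0\sqrt{1-\rho}}{1+\rho}\right)+\left(\sqrt{1+t_0^2}-t_0\right)\\&=\frac1{\sqrt\rho}\left(1-\frac{1-\rho}{1+\rho}\right)=\kappa(\rho).\qquad∎\end{aligned}$$

*Proof of Theorem:* Apply Lemma 2 with $g=d/\sigma$ and $u=\hat d/\sigma$. Since $\mathbf E\|u\|^2\ge Nv$,
$$D_{\min}/\sigma^2\ge1-2\kappa(\rho)\sqrt v+v\ge1-\kappa(\rho)^2.\qquad∎$$

## B Proof of Theorem 2

By (4), $\hat x$ is square-integrable. Its variance per component is at most $e(x)$, so Lemma 2 gives
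$$\frac1N\mathbf E\langle d,\hat x\rangle\le\kappa\sigma\sqrt{e(x)}. \tag{9}$$
Let $x_K$ be a point of $X$ nearest to $x$. Expanding $\|y-\hat x\|^2\le\|y-x_K\|^2$ gives
$$\|\hat x-x\|^2\le\|x_K-x\|^2+2\langle d,\hat x-x_K\rangle.$$
Take expectations and use (9) to obtain $e(x)\le f+2\kappa\sigma\sqrt{e(x)}$. Solving this quadratic inequality gives (6), and (5) is the case $f=0$.

If $\mathbf E\hat x=x$, then $\mathbf E\langle y-\hat x,x\rangle=0$. As in [6], combining this with (4) gives $\mathbf E\langle y-\hat x,\hat x-x\rangle=0$. Equivalently, $Ne(x)=\mathbf E\langle d,\hat x\rangle$. Now (9) yields $e(x)\le\kappa^2\sigma^2$. ∎

## C Proof of Theorem 3

We take $\sigma=1$ and first prove the three lemmas used in the construction.

### C.1 Proof of Lemma 1

Fix vectors $c_1,\dots,c_J$, and suppose $y=x+sz$. Define probabilities $p_j\propto\exp(-\|y-c_j\|^2/4s^2)$, and put $\bar c=\sum_jp_jc_j$. Differentiation gives
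$$2s^2\operatorname{div}\bar c=\sum_jp_j\|c_j-\bar c\|^2.$$
Stein's unbiased risk formula therefore gives
$$\mathbf E\|\bar c-x\|^2=\mathbf E\sum_jp_j\|y-c_j\|^2-Ns^2\le\min_j\|c_j-x\|^2+4s^2\log J. \tag{10}$$
The inequality holds because $p$ minimizes $\sum_jp_j\|y-c_j\|^2+4s^2\sum_jp_j\log p_j$ over probability vectors.

Now let $y=x+z$ with $x\in\bigcup_jX_j$, and let $R>\max_jR(X_j)$. Draw an independent standard Gaussian vector $\xi$. Then $y+\epsilon\xi$ and $y-\xi/\epsilon$ are independent observations of $x$, with noise variances $1+\epsilon^2$ and $1+\epsilon^{-2}$.

Apply a nearly minimax estimator for each $X_j$ to the first observation. Combine the results by (10), using the second. The risk is at most
$$(1+\epsilon^2)R+4(1+\epsilon^{-2})\log J.$$
Averaging the estimate over $\xi$ does not increase its risk. The infimum over $\epsilon>0$ is $(\sqrt R+2\sqrt{\log J})^2$. ∎

### C.2 Proof of Lemma 3

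**The code.** For $r\in(0,\theta)$, $q\in(0,1)$ and a positive integer $L$, put
$$\beta=r(1-q),\qquad w_l=\left(\frac{(1-q)q^{l-1}}{1-q^L}\right)^{1/2},\qquad\tau_*=\sum_{l=1}^Lw_l\sqrt{\beta(1-\beta)^{l-1}}.$$
The weights satisfy
$$\sum_{l=1}^Lw_l^2=1,\qquad w_l^2\ge(1-q)\sum_{j=l}^Lw_j^2. \tag{11}$$
As $L\to\infty$,
$$\tau_*\to\frac{(1-q)\sqrt r}{1-\sqrt{q(1-r(1-q))}},$$
and this tends to $\kappa(r)$ as $q\to1$. We can therefore fix $r,q,L$ with $\tau_*>\tau$. Also fix $\beta'$ with
$$\beta<\beta'<\theta(1-q).$$

Let $C_1,\dots,C_L$ be independent codebooks, each with $m=\lceil(1-\beta)^{-n/2}\rceil$ independent uniform unit vectors in $\mathbb R^n$. A *path* is a tuple $c=(c_1,\dots,c_L)$ with $c_l\in C_l$. Put $u(c)=\sum_lw_lc_l$.

For given codebooks, call a path *good* if it has two properties.

* **(G1)** $|\langle c_i,c_j\rangle|\le n^{-1/4}$ for all $i\ne j$.
* **(G2)** With probability at least $1-1/n$ over $z\sim\mathcal N(0,I_n)$, every codeword outside the path has a projection of squared norm at most $\beta'$ onto $\operatorname{span}(c_1,\dots,c_L,z)$.

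Let $S_n=\{u(c):c\text{ is good}\}$. Property (a) follows from (G1) and (11).

We will use the following tail estimate. If $V$ is a subspace of fixed dimension $j\ge1$ and $c'$ is a uniform unit vector, then $\|P_Vc'\|^2$ has the $\mathrm{Beta}(j/2,(n-j)/2)$ distribution. Hence, for fixed $s\in(0,1)$,
$$\Pr(\|P_Vc'\|^2>s)=(1-s)^{n/2}e^{o(n)}. \tag{12}$$

**Fitting the noise.** Let $g$ be independent of the codebooks, and choose a path greedily. Start with $g_0=g$. Let $c_l$ maximize $\langle c',g_{l-1}\rangle$ over $c'\in C_l$, and let $g_l$ be the component of $g$ orthogonal to $c_1,\dots,c_l$.

The codebook $C_l$ is independent of $g_{l-1}$. By (12), sign symmetry and the choice of $m$,
$$\gamma_l:=\frac{\langle c_l,g_{l-1}\rangle}{\|g_{l-1}\|}\to\sqrt\beta\quad\text{in probability}.$$
Given $g,c_1,\dots,c_{l-1}$ and $\gamma_l$, the component of $c_l$ orthogonal to $g_{l-1}$ has uniform direction in $g_{l-1}^\perp$. This hyperplane contains the earlier codewords, so $\mathbf E\langle c_l,c_j\rangle^2\le1/(n-1)$ for $j<l$. Thus (G1) holds with probability tending to one.

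It follows that, in probability,
$$\frac{\|g_l\|^2}{\|g_{l-1}\|^2}\to1-\beta,\qquad\frac{\langle c_l,g-g_{l-1}\rangle}{\sqrt n}\to0,$$
and consequently $\langle u(c),g\rangle/\sqrt n\to\tau_*$.

To check (G2), condition on $g$ and on the selected indices and codewords. Each unselected member $c'$ of $C_l$ is then uniform subject to $\langle c',g_{l-1}\rangle<\langle c_l,g_{l-1}\rangle$. If $\gamma_l\ge0$, its density with respect to the uniform law is at most 2.

Suppose all $\gamma_l\ge0$, an event whose probability tends to one. By (12) and a union bound, the failure probability in (G2) has conditional expectation at most
$$2Lm(1-\beta')^{n/2}e^{o(n)}.$$
This is exponentially small, since $\beta'>\beta$. By Markov's inequality, (G2) holds with probability tending to one.

So, with probability tending to one over $g$ and the codebooks, the greedy path is good and has $\langle u(c),g\rangle\ge\tau\sqrt n$. By Fubini's theorem we can fix codebooks for which this probability, over $g$ alone, tends to one. This proves (b), and shows that $S_n$ is nonempty for large $n$.

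**The estimator.** Given $y$, put $y_0=y$. At stage $l=0,1,\dots,L$, proceed as follows.

1. If $\|y_l\|^2\le n/(1-\theta)$, stop and return $\delta(y)=y-(1-\theta)y_l$.
2. Otherwise, if $l=L$, return $\delta(y)=y$.
3. Otherwise, select a codeword in $C_{l+1}$ with the largest absolute inner product with $y_l$. Let $y_{l+1}$ be the component of $y$ orthogonal to all codewords selected so far.

In every case,
$$\|\delta(y)-y\|\le\sqrt n. \tag{13}$$

**Its risk.** Let $x=a\sqrt n\,u(c)$ and $y=x+z$, where $a\in\mathbb R$ and $c$ is good. All $o(\cdot)$ terms below are uniform in $a$ and $c$.

Let $\mathcal E$ be the event that the property in (G2) holds, that $|\|z\|^2/n-1|\le n^{-1/4}$, and that $|\langle z,c_l\rangle|\le n^{1/4}$ for all $l$. Then $\Pr(\mathcal E)=1-o(1)$. On $\mathcal E$, the Gram matrix of $c_1,\dots,c_L,z/\sqrt n$ is $I+o(1)$.

Work on $\mathcal E$, and suppose the first $l$ selections are $c_1,\dots,c_l$. Put
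$$A_l=a^2\sum_{j>l}w_j^2,\qquad s_l=a\sum_{j>l}w_jc_j+\frac z{\sqrt n}.$$
Then $y_l/\sqrt n$ is the component of $s_l$ orthogonal to $c_1,\dots,c_l$. Near-orthogonality gives
$$\left\|\frac{y_l}{\sqrt n}-s_l\right\|=o\big(\sqrt{1+A_l}\big),\qquad\frac{\|y_l\|^2}n=(1+A_l)(1+o(1)). \tag{14}$$

If the test in step 1 fails, (14) implies $A_l/(1+A_l)\ge\theta-o(1)$. For large $n$ this forces $l<L$, because $A_L=0$. By (11) and (14),
$$\frac{\langle c_{l+1},y_l\rangle^2}{\|y_l\|^2}=\frac{a^2w_{l+1}^2}{1+A_l}+o(1)\ge\theta(1-q)-o(1)>\beta'.$$
For every other codeword in $C_{l+1}$ the corresponding ratio is at most $\beta'$, since $y_l\in\operatorname{span}(c_1,\dots,c_L,z)$. The next selection is therefore $c_{l+1}$.

By induction, the estimator stops in step 1 at some stage $l$, having made only correct selections. At that stage, (14) gives $A_l\le\theta/(1-\theta)+o(1)$. Since $\delta(y)-x=z-(1-\theta)y_l$,
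$$\frac1n\|\delta(y)-x\|^2=\theta^2+(1-\theta)^2A_l+o(1)\le\theta+o(1).$$

Off $\mathcal E$, (13) bounds the loss by $(\|z\|+\sqrt n)^2$, whose second moment is $O(n^2)$. By Cauchy–Schwarz, this event contributes $o(n)$ to the risk. This proves (c). ∎

### C.3 Proof of Lemma 4

Write $\Psi=\{\psi_i\}$, and rescale so that $\|\psi_i\|\le1$. For each $i$, draw independent standard Gaussian tags $t_{i1},\dots,t_{i,K-1}\in\mathbb R^{2K}$, and set $t_{iK}=-\sum_{k<K}t_{ik}$. Call the indices $(i,1),\dots,(i,K)$ a *group*.

Any $K-1$ tags of a group have a joint density. So, almost surely, every set of at most $2K$ tags containing no complete group is linearly independent. Fix tags with this property, and write $Tb=\sum b_{ik}t_{ik}$. There are finitely many supports, so for some $\Lambda<\infty$,
$$\|b\|_1\le\Lambda\|Tb\| \tag{15}$$
whenever the support of $b$ has size at most $2K$ and contains no complete group.

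Define
$$\varphi_{ik}=(Wt_{ik},\psi_i),\qquad W=\Lambda\sqrt{8K}.$$
The vectors of group $i$ sum to $(0,K\psi_i)$, which gives the first inclusion. The tags span $\mathbb R^{2K}$, so the $\varphi_{ik}$ form a frame.

A coefficient vector supported on one complete group gives a point of $\mathbb R^{2K}\times\mathbb R\Psi$. Let $X'$ consist of the points $(x',x'')$ given by all other $K$-sparse coefficient vectors $\alpha$. For these, (15) gives
$$\|x''\|\le\|\alpha\|_1\le\Lambda\|x'\|/W\le\|x'\|.$$

It remains to estimate such a point from $(y',y'')=(x'+z',x''+z'')$. Choose measurably a $K$-sparse $\hat\alpha$ minimizing $\|y'-WT\hat\alpha\|$. Then
$$\|T(\alpha-\hat\alpha)\|\le2\|z'\|/W.$$
Let $V$ be the span of those $\psi_i$ whose groups meet the support of $\hat\alpha$. This space has dimension at most $K$ and is independent of $z''$.

Put $b=\alpha-\hat\alpha$. For each complete group in the support of $b$, subtract a constant from the entries of that group so that one entry vanishes. This leaves $Tb$ unchanged and makes (15) applicable.

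Every altered group meets the support of $\hat\alpha$, because the support of $\alpha$ contains no complete group. On the groups that $\hat\alpha$ does not meet, $b$ therefore still equals $\alpha$. Hence
$$\operatorname{dist}(x'',V)\le\|b\|_1\le2\Lambda\|z'\|/W.$$
The estimator $(y',P_Vy'')$ thus has risk at most $2K+K+8K\Lambda^2/W^2=3K+1$. ∎

### C.4 Proof of Theorem

Fix $0<\theta<1$, $0<\tau<\kappa(\theta)$ and $0<a<2\tau$. Write $K=K_N$. Let $p=0$ if $K=1$ and $p=2K$ otherwise, and put $n=N-p-1$. Then $n/N\to1$.

**The frame.** Take $S_n$ from Lemma 3. Let $e_0,\dots,e_n$ be the standard basis of $\mathbb R\times\mathbb R^n$, and set
$$\Psi=\{e_0,\dots,e_n\}\ \cup\ \{(0,u):u\in S_n\}\ \cup\ \{(n,u):u\in S_n\}. \tag{16}$$
If $K\ge2$, let $\Phi_N$ be the frame given by Lemma 4. If $K=1$, let $\Phi_N=\Psi$ and $X'=\{0\}$.

**The minimax risk.** The cone $\mathbb R\Psi$ lies in the union of $\mathbb R\times\mathbb RS_n$ and $n$ lines. Lemmas 1 and 3(c) give $R(\mathbb R\Psi)\le\theta n+o(n)$. Adding $p$ unrestricted coordinates costs at most $p$, and $R(X')\le3K+1$. A second use of Lemma 1 gives
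$$\rho\le\theta+o(1). \tag{17}$$

**The fit to noise.** The set $X$ contains the line through $(0,0,u)$ for every $u\in S_n$. By Lemma 3(a,b),
$$D_{\min}\le1-\tau^2+o(1). \tag{18}$$

**The ML error.** Take the signal $x=(0,x_0)$, where $x_0=an^{3/2}e_0$, and let $y=x+z$. For every $u\in S_n$, the point
$$x_u=\big(0,\ a\sqrt n\,(n,u)\big)=x+a\sqrt n\,(0,0,u)$$
belongs to $X$. If $g$ denotes the last $n$ coordinates of $z$, then
$$\|y-x_u\|^2=\|z\|^2-2a\sqrt n\langle u,g\rangle+a^2n\|u\|^2.$$
By Lemma 3(a,b), with probability tending to one,
$$\|y-\hat x\|^2\le\|z\|^2-\tfrac12a(2\tau-a)n. \tag{19}$$

The fixed subspace $U=\mathbb R^p\times\mathbb Re_0$ contains $x$, so
$$\operatorname{dist}(y,U)^2=\|z\|^2-\|P_Uz\|^2,\qquad\mathbf E\|P_Uz\|^2=p+1=o(n).$$
Comparison with (19) shows that $\hat x\notin U$ with probability tending to one.

We claim that every point $(x',x'')$ of $X\setminus U$ has squared distance at least $a^2n(1-o(1))$ from $x$. There are three cases.

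* If $x''$ lies on the line through an atom $(n,u)$, the squared distance is at least
$$\|x_0\|^2\frac{\|u\|^2}{n^2+\|u\|^2}=a^2n(1+o(1)).$$
* If $x''$ lies on the line through an atom orthogonal to $e_0$, it is at least $\|x_0\|^2=a^2n^3$.
* If $(x',x'')\in X'$, it is at least $\|x''\|^2+\|x''-x_0\|^2\ge\|x_0\|^2/2$.

This proves the claim, and therefore
$$e_{\max}\ge a^2-o(1). \tag{20}$$

**Passing to the limit.** The bounds (17), (18) and (20) hold for each fixed admissible $(\theta,\tau,a)$. Let these parameters tend to $(\rho_0,\kappa(\rho_0),2\kappa(\rho_0))$ sufficiently slowly with $N$. The resulting frames satisfy
$$\limsup\rho\le\rho_0,\qquad\limsup D_{\min}\le1-\kappa(\rho_0)^2,\qquad\liminf e_{\max}\ge4\kappa(\rho_0)^2.$$
Since $\kappa$ is continuous and strictly increasing, Theorem 2 forces $\rho\to\rho_0$. Theorems 1 and 2 then give the other two limits. ∎

For the variant in Section 4.3, take $K=1$ and $\rho_0=1$, and omit the atoms $(0,u)$ from (16). The proof of (20) does not use them, so $e_{\max}\to4$ still holds. Every remaining atom is within angle $O(1/n)$ of a coordinate axis. Hence $\mathbf E\|\hat d\|^2=O(\log n)$, and $D_{\min}\to1$.

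## References

[1] Y. Bai, X. Wu, and A. Özgür. Information constrained optimal transport: From Talagrand, to Marton, to Cover. *IEEE Trans. Inform. Th.*, 69(4):2059–2073, 2023.

[2] L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 65:181–237, 1983.

[3] F. Bolley, I. Gentil, and A. Guillin. Dimensional improvements of the logarithmic Sobolev, Talagrand and Brascamp–Lieb inequalities. *Ann. Probab.*, 46(1):261–301, 2018.

[4] S. Chatterjee. A new perspective on least squares under convex constraint. *Ann. Statist.*, 42(6):2340–2381, 2014.

[5] A. Dalalyan and A. B. Tsybakov. Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. *Machine Learning*, 72:39–61, 2008.

[6] A. K. Fletcher, S. Rangan, V. K. Goyal, and K. Ramchandran. Denoising by sparse approximation: Error bounds based on rate–distortion theory. Memorandum UCB/ERL M05/5, Univ. of California, Berkeley, September 2004.

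[7] D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Th.*, 51(4):1261–1282, 2005.

[8] Integrated minimum mean-square error and entropic optimal transport. Preprint, arXiv:2612.49174.

[9] A. Joseph and A. R. Barron. Fast sparse superposition codes have near exponential error probability for $R<\mathcal C$. *IEEE Trans. Inform. Th.*, 60(2):919–942, 2014.

[10] E. M. Khribch and B.-E. Chérief-Abdellatif. Information, estimation and the sub-Gaussian comparison theorem. arXiv:2612.31552, 2026.

[11] G. Leung and A. R. Barron. Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Th.*, 52(8):3396–3410, 2006.

[12] A. Nemirovski. Topics in non-parametric statistics. In *Lectures on Probability Theory and Statistics (Saint-Flour 1998)*, Lecture Notes in Math. 1738. Springer, 2000.

[13] R. Pathak and N. Zhivotovskiy. Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714, 2026.

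[14] A. Prasadan and M. Neykov. Some facts about the optimality of the LSE in the Gaussian sequence model with convex constraint. arXiv:2406.05911, 2024.

[15] G. Raskutti, M. J. Wainwright, and B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Th.*, 57(10):6976–6994, 2011.

[16] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 6(3):587–600, 1996.

[17] R. Venkataramanan, T. Sarkar, and S. Tatikonda. Lossy compression via sparse linear regression: Computationally efficient encoding and decoding. *IEEE Trans. Inform. Th.*, 60(6):3265–3278, 2014.

[18] I. Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321, 2026.
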